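# The Price of Unbiasedness in Linear Regression with Pareto Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** In simulations with a Pareto explanatory variable and one-sided Pareto errors, the usual robust estimators of the slope are biased. We determine when bias can be removed at no asymptotic cost. Among regression equivariant estimators, and conditional on the design, we compare the least quadratic loss with the least loss of an estimator that is unbiased for every error distribution under which it is integrable. For Pareto errors, the ratio tends to one if and only if the tail index of the explanatory variable satisfies $\xi\ge1$. For $\xi<1$ it remains bounded, but its lower limit is at least a constant larger than one that does not depend on the tail index of the error. More generally, for these errors and any non-degenerate design distribution with a finite mean, the ratio tends to one if and only if that distribution is symmetric. For Student errors and $\xi>1/2$ it tends to one.

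**Keywords:** bias; one-sided errors; Pareto distribution; Pitman estimator; Poisson point process; Right Median

## 1. Introduction

Consider the regression

$$Y_i=b+ax_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with iid errors. Balkema and Embrechts (2018) compared a dozen estimators of the slope $a$ by simulation. Their explanatory variable is Pareto with tail index $\xi$, and their errors have tail index $\eta$. For one-sided Pareto errors, all six estimators in their Tables 8 and 9 show a bias. At $\xi=\eta=1$ and $n=100$, for instance, the Hyperbolic Balance estimator HB0 has empirical sd 0.0123 and bias 0.0030.

Bias can be avoided by discarding information. The median of the slopes of disjoint pairs of points, due to Theil (1950), is symmetrically distributed about $a$ for every error distribution. Can bias be avoided without losing accuracy? We give two answers for Pareto errors. Both concern equivariant estimators and large samples.

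- **If the explanatory variable has a finite mean and is not symmetric, it cannot.** Unbiasedness then multiplies the optimal loss by a factor bounded away from one and from infinity. This covers $0\le\xi<1$, where $\xi=0$ is the exponential distribution. Moreover, every asymptotically optimal estimator acquires a bias comparable to its root mean square error when a mass of order $1/n$ of the error distribution is suitably moved.
- **If the explanatory variable is Pareto with $\xi\ge1$, it can.** Thus the cost vanishes for the most skewed designs. It also vanishes for symmetric distributions with a finite mean.

Exact unbiasedness of non-linear estimators is usually derived from symmetry. Andrews (1986) treats symmetric errors. Wang and Yu (2005) show that the Theil–Sen estimator may be biased, and that suitable symmetry of the errors or of the design removes the bias. Which estimators are unbiased over large classes of linear models has been discussed by Hansen (2022), Pötscher and Preinerstorfer (2022) and Lei and Wooldridge (2022). That discussion assumes moments and takes Least Squares as its benchmark. Our benchmark is the best equivariant estimator of Pitman (1939).

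For errors whose density has a jump, the rate $1/n$ and the Poisson limit are known, see Smith (1994) and Knight (2001). So is the optimality of Bayes estimators, see Hirano and Porter (2003) and Chernozhukov and Hong (2004). Section 3 is a version of that theory, proved here because our explanatory variable has only a first moment. Bounding loss in terms of bias by a change of measure goes back to Barankin (1949) and Chapman and Robbins (1951), see also Derumigny and Schmidt-Hieber (2023). What we add is the characterization of the designs for which the resulting bound is non-trivial, together with unbiased estimators which show that the dividing line is exact.

Section 2 contains definitions and the main theorems. Section 3 describes the optimal estimator, Section 4 proves the lower bound, and Section 5 constructs the unbiased estimators. Three limit arguments are placed in Appendix A.

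## 2. Background

The design $x=(x_1,\dots,x_n)$ is fixed and not constant. Expectations are over the errors, which have df $F$, unless stated otherwise. We write $\|\cdot\|$ for the $L^2$ norm.

**Definition 1.** A Borel function $T:\mathbb R^n\to\mathbb R$ is an *equivariant* estimator of the slope if $T(y+\beta\mathbf 1+\alpha x)=T(y)+\alpha$ for all $y,\alpha,\beta$. Its *loss* is $\|T\|^2=\mathbb ET(\varepsilon)^2$. It is *bias-free* if $\mathbb E_GT(\varepsilon)=0$ for every error df $G$ under which it is integrable. Set

$$R_n=\inf\{\|T\|^2: T\text{ equivariant}\},\qquad U_n=\inf\{\|T\|^2:T\text{ equivariant and bias-free}\}.$$

The quotient $U_n/R_n$ is the *price* of unbiasedness.

The geometric estimators of Balkema and Embrechts are equivariant. In both infima the estimator may be tuned to $F$. The price is unchanged if the design is reordered, or if the design or the errors are shifted or scaled.

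There is a simple sufficient condition for being bias-free. Suppose $T$ is a finite sum of functions, each of which changes sign under some permutation of the coordinates. Then $\sum_\pi T(\pi y)=0$, the sum being over all permutations. Hence $\mathbb E_GT=0$ whenever $T$ is integrable.

**Definition 2.** *Edge errors* have a density $f$ which vanishes on $(-\infty,0)$ and equals $e^{-\varphi}$ on $[0,\infty)$. Here $\varphi$ is $C^2$ with $\varphi'$ and $\varphi''$ bounded, $f(0)=1$, and $1-F(y)=O(y^{-\lambda})$ for some $\lambda>0$.

After a shift and a scaling, Pareto errors with any tail index $\eta>0$ are edge errors, with $1-F(y)=(1+\eta y)^{-1/\eta}$. So are exponential errors.

For edge errors $f'$ is integrable. Hence $f$ is bounded and $\mathbb E\varphi'(\varepsilon_1)=f(0)=1$. The quotient $-\log(1-F(y))/\log(1+y)$ has a positive lower bound $\gamma$ on $(0,\infty)$. Therefore

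$$1-F(y)\le(1+y)^{-\gamma},\qquad \mathbb E\min(\varepsilon_1,\dots,\varepsilon_m)^4=O(m^{-4})\quad(m\to\infty).\tag{2}$$

**Definition 3.** Let $\mu$ be a non-degenerate distribution with a finite mean. A sequence of designs *has limit* $\mu$ if the empirical quantile functions converge in $L^1(0,1)$ to the quantile function of $\mu$.

Equivalently, the empirical distributions converge weakly to $\mu$ and are uniformly integrable. This holds almost surely for iid samples from $\mu$. It implies $\max|x_i|=o(n)$, and so $\sum x_i^2=o(n^2)$.

**Theorem 1.** *Assume edge errors and designs with limit $\mu$. With the constant $\kappa(\mu)$ of Equation (6), which does not depend on $F$,*

$$\kappa(\mu)\le\liminf U_n/R_n\le\limsup U_n/R_n<\infty.$$

*If $\mu$ is not symmetric about its mean, then $\kappa(\mu)>1$. If it is symmetric, then $U_n/R_n\to1$.*

For Pareto designs we use the point process model of Balkema and Embrechts (2018, Appendix B). There $x_i$ is the $i$th point of a standard Poisson process raised to the power $-\xi$, so $x_i\sim i^{-\xi}$ almost surely. For each $n$, the first $n$ points form an ordered Pareto sample up to a scale factor, which does not affect the price.

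**Theorem 2.** *Let $x_1>x_2>\cdots$ satisfy $x_i\sim i^{-\xi}$ with $\xi>0$, and take the first $n$ points as the design. For edge errors the following holds.*

| Tail index | Optimal loss | Price |
|---|---|---|
| $\xi<1$ | $R_n\sim c_\xi\,n^{2\xi-2}$ | $1<\kappa_\xi\le\liminf U_n/R_n\le\limsup U_n/R_n<\infty$ |
| $\xi=1$ | $R_n\sim1/\log^2n$ | $U_n/R_n\to1$ |
| $\xi>1$ | $R_n\to\rho\in(0,\infty)$ | $U_n/R_n\to1$ |

*The positive constants $c_\xi$ and $\kappa_\xi$ depend only on $\xi$. For Student or normal errors, the last row holds for all $\xi>1/2$.*

## 3. The Edge Estimator

In Sections 3, 4 and 5.1 we assume edge errors and designs with limit $\mu$. We shift the designs so that $\mu$ has mean zero.

For a concave function $h$ on $\mathbb R$ which tends to $-\infty$ in both directions, put

$$\langle h\rangle=\int\alpha e^{h(\alpha)}d\alpha\Big/\int e^{h(\alpha)}d\alpha.$$

For $v\in\mathbb R^n$ with entries of both signs, the *Edge estimator* is

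$$\mathrm{ED}(v;y)=\frac1n\big\langle\alpha\mapsto\min_i(ny_i-\alpha v_i)\big\rangle.$$

It averages the slopes of the lines which support the sample from below. Clearly

$$\mathrm{ED}(v;y+\beta\mathbf 1+tv)=\mathrm{ED}(v;y)+t,\qquad\mathrm{ED}(-v;y)=-\mathrm{ED}(v;y).\tag{3}$$

**Lemma 1.** *(a) Let $h(\alpha)=\min_i(\gamma_i+\zeta_i-\alpha v_i)$, where the minimum is attained for each $\alpha$, $\gamma_i\ge0$ and $|\zeta_i|\le s|v_i|$. Let $c>0$. Suppose one index has $v_i\ge c$, another has $v_i\le-c$, and both have $\gamma_i\le M$. Then*

$$\int|\alpha|e^h\Big/\int e^h\le3s+2(M+1)/c.$$

*(b) If concave functions $h_n$ converge locally uniformly to $h$, and $h(\pm\infty)=-\infty$, then $\int(1+\alpha^2)|e^{h_n}-e^h|\to0$.*

**Proof.** (a) Let $\alpha>D:=3s+2M/c$. The first of the two indices gives

$$h(\alpha)\le M-(\alpha-s)c<-(\alpha+s)c/2.$$

Terms with $v_i\le0$ are non-negative, and terms with $0<v_i\le c/2$ are at least $-(\alpha+s)c/2$. So the minimum is attained at an index with $v_i>c/2$. Thus $h$ has slope at most $-c/2$ on $(D,\infty)$. Under the density proportional to $e^h$, the conditional mean of $\alpha-D$ given $\alpha>D$ is therefore at most $2/c$. The left tail is treated in the same way.

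(b) Choose $D$ with $h(\pm D)<h(0)-1$. By concavity, $h_n(\alpha)\le h_n(0)-|\alpha|/D$ for $|\alpha|\ge D$ and large $n$. Apply dominated convergence. □

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a standard Poisson process $\Gamma$. Let $X_1,X_2,\dots$ be iid from $\mu$ and independent of $\Gamma$. Define

$$h_\infty(\alpha)=\min_j(\Gamma_j-\alpha X_j),\qquad W=\langle h_\infty\rangle.\tag{4}$$

Since $\mu$ has a finite mean, $X_j/\Gamma_j\to0$ almost surely. On bounded intervals only finitely many terms matter.

Call $v\in\mathbb R^n$ *$c$-spread* if at least $cn$ entries are $\ge c$ and at least $cn$ are $\le-c$. Designs with limit $\mu$ are eventually $c$-spread for some $c>0$.

**Lemma 2.** *For each $n$ let $v\in\mathbb R^n$ be $c$-spread, and let $z\in\mathbb R^n$ satisfy $|z_i-z_0|\le|v_i|$ for some number $z_0$. Let $\tau_n$ be random variables with $\mathbb E\tau_n^4\le C$. Put $h_n(\alpha)=\min_i(n\varepsilon_i+\tau_nz_i-\alpha v_i)$.*

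*(a) For $n\ge n_0$, $\mathbb E\langle h_n\rangle^4$ is bounded. The bound and $n_0$ depend only on $c$, $C$ and $F$.*

*(b) If $v$ has limit $\mu$ and $\sum|z_i|=o(n)$, then $(h_n,n\varepsilon_{(1)},n\varepsilon_{(2)},\dots)\Rightarrow(h_\infty,\Gamma_1,\Gamma_2,\dots)$, with locally uniform convergence in the first coordinate. Jointly with this, $\langle h_n\rangle\Rightarrow W$, and second moments converge.*

Here $\varepsilon_{(1)}<\varepsilon_{(2)}<\cdots$ are the ordered errors.

**Proposition 1.** *For large $n$ there is an equivariant estimator $T_n^*$, the Pitman estimator, such that*

$$\|T\|^2=R_n+\|T-T_n^*\|^2\quad\text{for every equivariant }T.\tag{5}$$

*It satisfies $n\|T_n^*-\mathrm{ED}(x;\varepsilon)\|\to0$, and $n^2R_n\to\mathbb EW^2\in(0,\infty)$.*

Both results are proved in Appendix A.

## 4. Skew Designs

The process $\Gamma$ records the sizes of the smallest errors but not their positions. We shall see that a bias-free estimator has to give up the part of $W$ which is determined by $\Gamma$. Define

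$$\overline W=\mathbb E(W\mid\Gamma),\qquad\kappa(\mu)=1+\mathbb E\overline W^2/\mathbb EW^2.\tag{6}$$

**Example 1.** Let $\mu$ have mass $p$ at $q=1-p$ and mass $q$ at $-p$. Let $A$ and $A'$ be the first points of $\Gamma$ with marks $q$ and $-p$. They are independent and exponential with rates $p$ and $q$. Then $W=A-A'+1/q-1/p$ and $\mathbb EW^2=p^{-2}+q^{-2}$. With $\Gamma_0=0$,

$$\overline W=\sum_{j\ge0}(q^j-p^j)(\Gamma_{j+1}-\Gamma_j-1),\qquad\mathbb E\overline W^2=\frac1{1-q^2}+\frac1{1-p^2}-\frac2{1-pq}.$$

This vanishes only for $p=1/2$. For $p=1/5$ one finds $\kappa=1.054\ldots$

In general we have no such formula. But one can decide whether $\overline W$ vanishes by looking at configurations in which the lowest points are tied and the others lie far above them.

**Proposition 2.** *$\overline W=0$ almost surely if and only if $\mu$ is symmetric.*

**Proof.** Changing the signs of all $X_j$ changes the sign of $W$. So symmetry gives $\overline W=0$. Assume conversely that $\overline W=0$.

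*Step 1: tied points.* For real $p\le q$ and a positive integer $H$, set

$$t_H(p,q)=\mathbb E\big\langle\alpha\mapsto\min\{-\alpha p,\,-\alpha q,\,H+h_\infty(\alpha)\}\big\rangle.$$

Choose $c>0$ such that $\mu$ charges both $[c,\infty)$ and $(-\infty,-c]$. Apply Lemma 1(a) with $s=0$ to the first points of $\Gamma$ with marks in these two sets. It bounds the first absolute moment of the corresponding density by an integrable variable which does not depend on $p,q$. In particular, $t_H$ is bounded.

Fix $k\ge2$ and condition on the event $\{\Gamma_k<\delta,\ \Gamma_{k+1}-\Gamma_k>H\}$. The conditional mean of $W$ is zero. Under this conditioning, the points $\Gamma_{k+j}-\Gamma_k-H$, $j\ge1$, form a standard Poisson process. With their marks they define a copy $h'$ of $h_\infty$, independent of $X_1,\dots,X_k$. The function $h_\infty$ exceeds

$$\min\{-\alpha\min_{j\le k}X_j,\ -\alpha\max_{j\le k}X_j,\ H+h'(\alpha)\}$$

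by an amount in $[0,\delta]$. The two normalized densities thus have a ratio in $[e^{-\delta},e^\delta]$. Let $\delta\to0$ and use the integrable bound above. This gives

$$\mathbb E\,t_H\big(\min_{j\le k}X_j,\ \max_{j\le k}X_j\big)=0,\qquad k\ge2.$$

*Step 2: a moment problem.* Let $Q$ be the quantile function of $\mu$. The minimum $u$ and the range $r$ of $k$ uniform variables have joint density $k(k-1)r^{k-2}$. Hence

$$\int_0^1r^{k-2}\Big(\int_0^{1-r}t_H(Q(u),Q(u+r))\,du\Big)dr=0,\qquad k\ge2.$$

A bounded function orthogonal to all polynomials vanishes almost everywhere. So for almost every $r$ the inner integral is zero for all $H$.

*Step 3: removing the other points.* Put $r_0=\max\{\mu(-\infty,0],\mu[0,\infty)\}\in[1/2,1)$. For $r>r_0$ and $0<u<1-r$,

$$Q(u)\le Q(1-r)<0<Q(r)\le Q(u+r).$$

For $p<0<q$, Lemma 1(a) with $s=M=0$ bounds the random variable in the definition of $t_H(p,q)$ by $2/\min(-p,q)$, uniformly in $H$. By Lemma 1(b),

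$$t_H(p,q)\to\langle\alpha\mapsto\min(-\alpha p,-\alpha q)\rangle=1/p+1/q,\qquad H\to\infty.$$

Bounded convergence and a change of variable in the second term give

$$\int_0^{1-r}\Big(\frac1{Q(u)}+\frac1{Q(1-u)}\Big)du=0\qquad\text{for almost every }r>r_0.$$

The left side is continuous in $r$, so it vanishes for all $r>r_0$. Thus $Q(u)=-Q(1-u)$ for almost every $u<1-r_0$.

Since $\mu$ has mean zero, the integral of $Q$ over $(1-r_0,r_0)$ is zero too. By the definition of $r_0$, $Q$ does not change sign on this interval, so it vanishes there. Hence $\mu$ is symmetric. □

Let $\mathcal C$ be the set of continuous functions $g:[0,\infty)\to(0,1]$ which equal one outside a bounded interval. For $g\in\mathcal C$, let $F_n^g$ be the df with density proportional to $f(y)g(ny)$. It differs from $F$ by $O(1/n)$ in total variation.

**Theorem 3.** *Assume edge errors and designs with limit $\mu$.*

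*(a) $\liminf U_n/R_n\ge\kappa(\mu)$.*

*(b) If $\mu$ is not symmetric, there are $g\in\mathcal C$ and $w>0$, depending only on $\mu$, such that every sequence of equivariant estimators with finite loss satisfies*

$$\liminf_{n\to\infty}\ n\Big(\big|\mathbb E_{F_n^g}T_n\big|+\sqrt{\|T_n\|^2-R_n}\Big)\ge w.$$

**Proof.** Put $L_n^g=\prod_ig(n\varepsilon_i)$ and $L^g=\prod_jg(\Gamma_j)$. Both lie in $(0,1]$. An estimator $T$ with finite loss is integrable under $F_n^g$, and

$$\mathbb E(TL_n^g)=\mathbb EL_n^g\cdot\mathbb E_{F_n^g}T.\tag{7}$$

Let $S$ be a finite linear combination of variables $L^g$, and let $S_n$ be the same combination of the $L_n^g$. Lemma 2(b) and Proposition 1 give $\|S_n\|\to\|S\|$ and

$$n\mathbb E(T_n^*S_n)\to\mathbb E(WS)=\mathbb E(\overline WS).$$

By (5) and the Cauchy–Schwarz inequality,

$$|\mathbb E(T_n^*S_n)|\le|\mathbb E(TS_n)|+\|S_n\|\sqrt{\|T\|^2-R_n}.\tag{8}$$

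The variables $L^g$ are closed under products, include the constant one, and generate $\sigma(\Gamma)$. By the functional monotone class theorem, the combinations $S$ are dense in $L^2(\sigma(\Gamma))$.

(a) If $T$ is bias-free with finite loss, then $\mathbb E(TS_n)=0$ by (7). So (8) yields

$$|\mathbb E(\overline WS)|\le\|S\|\liminf n\sqrt{U_n-R_n}.$$

Take the supremum over $S$ of norm one. Then $\liminf n^2(U_n-R_n)\ge\mathbb E\overline W^2$. Now divide by $n^2R_n\to\mathbb EW^2$.

(b) By Proposition 2 and density, $w=|\mathbb E(\overline WL^g)|$ is positive for some $g$. Use (7) and (8) with $S=L^g$. □

The tables of Balkema and Embrechts average bias and loss over the design. The lower bound persists when only the averaged bias has to vanish.

**Corollary 1.** *Assume edge errors. Let the design be an iid sample from a distribution $\mu$ with a bounded density and a finite mean, independent of the errors. Take expectations over both.*

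*(a) There are equivariant estimators with $n^2\mathbb ET_n^2\to\mathbb EW^2$.*

*(b) Equivariant estimators with zero mean under every $F_n^g$, $g\in\mathcal C$, satisfy $\liminf n^2\mathbb ET_n^2\ge\kappa(\mu)\mathbb EW^2$.*

**Proof.** For small $c$, the event $D_n$ that the design is $c$-spread fails with exponentially small probability. On $D_n$, the conditional second moments of $n\mathrm{ED}$, and hence of $nT_n^*$, are uniformly bounded for large $n$ by Lemma 2(a). So the conditional limits above may be integrated over $D_n$.

(a) Use ED on $D_n$. Off $D_n$, use the median of the slopes of a fixed number of disjoint pairs. Each such slope has a polynomially decreasing tail, since $\mu$ has a bounded density. The median therefore has a finite fourth moment if the number of pairs is large. By Cauchy–Schwarz, its contribution to the loss is exponentially small.

(b) We may pass to a subsequence on which $n^2\mathbb ET_n^2$ is bounded. By (7), $\mathbb E(T_nS_n)=0$, so $n\mathbb E(T_nS_n1_{D_n})\to0$. As in (8),

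$$|\mathbb E(\overline WS)|\le\|S\|\liminf n\|(T_n-T_n^*)1_{D_n}\|.$$

Take the supremum over $S$ and integrate (5) over $D_n$. □

## 5. Two Bias-Free Estimators: Reflection and Swap

Both estimators use a pilot estimate computed from separate observations. The pilot error enters two exchangeable terms in the same way. It affects the loss but creates no bias.

### 5.1. Reflection

**Proof of Theorem 1.** In view of Proposition 2 and Theorem 3(a), only the upper bounds remain.

Fix $J\ge2$. Order the design and set aside every $J$th point. Both the points set aside and the remaining points have limit $\mu$. Let $\tilde a$ be the Edge estimate from the points set aside. By Lemma 2(a), $n\tilde a(\varepsilon)$ has bounded fourth moments.

Relabel the remaining points $x_1\ge\dots\ge x_m$, with responses $y_1,\dots,y_m$. Put

$$v_i=\frac{x_i-x_{m+1-i}}2,\qquad z_i=\frac{x_i+x_{m+1-i}}2,\qquad\hat a=\mathrm{ED}(v;y-\tilde az).$$

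Since $x=v+z$, the estimator is equivariant by (3). Reversing the order of the coordinates fixes $z$ and turns $v$ into $-v$. By (3), reversing $y_1,\dots,y_m$ therefore changes the sign of $\hat a$. So $\hat a$ is bias-free.

A median $z_0$ of $x_1,\dots,x_m$ lies between $x_i$ and $x_{m+1-i}$, which gives $|z_i-z_0|\le|v_i|$. Also $v$ is $c$-spread whenever $(x_1,\dots,x_m)$ is. Lemma 2(a), with sample size $m$ and $\tau_m=-m\tilde a$, shows that $U_n=O(n^{-2})$. By Proposition 1 the price is bounded.

Now let $\mu$ be symmetric. Then

$$\frac1m\sum|z_i|\to\frac12\int_0^1|Q(u)+Q(1-u)|\,du=0,$$

and $v=x-z$ has limit $\mu$. Lemma 2(b) gives $m^2\|\hat a\|^2\to\mathbb EW^2$. Hence $\limsup U_n/R_n\le(1-1/J)^{-2}$. Let $J\to\infty$. □

### 5.2. Swap

When the design has an infinite mean, the information on the slope is carried by a vanishing fraction of the points. The other points can supply independent copies of the bias.

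Let $A,B_1,\dots,B_J$ be disjoint ordered blocks of $k$ indices, such that the vectors $u_j=x_A-x_{B_j}$ have positive entries. Let $\tilde b+\tilde ax$ be a pilot line computed from observations outside these blocks. We require that adding a line to the data adds the same line to the pilot. Let $r_i=y_i-\tilde b-\tilde ax_i$ be the residuals. Let $K$ satisfy $K(u;y+tu)=K(u;y)+t$ for $y\in\mathbb R^k$. The *Swap estimator* is

$$\hat a=\tilde a+\frac1J\sum_{j=1}^J\big(K(u_j;r_A)-K(u_j;r_{B_j})\big).$$

**Lemma 3.** *The Swap estimator is equivariant and bias-free. With $z_j=\tilde b\mathbf 1+\tilde ax_{B_j}$ and arbitrary constants $c_j$,*

$$\|\hat a\|^2\le(1+1/J)\max_j\|K(u_j;\varepsilon_A-z_j)-c_j\|^2.$$

**Proof.** The residuals do not change when a line is added to the data, which gives equivariance. Since $r_A=y_A-z_j-\tilde au_j$ and $r_{B_j}=y_{B_j}-z_j$,

$$\hat a=\frac1J\sum_j\big(K(u_j;y_A-z_j)-K(u_j;y_{B_j}-z_j)\big).$$

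The $j$th term changes sign when $y_A$ and $y_{B_j}$ are exchanged. So $\hat a$ is bias-free.

Take $y=\varepsilon$, assume that the bound is finite, and condition on the pilot. The two variables in the $j$th term have the same conditional mean and the same conditional variance $\sigma_j^2$. Subtract that mean from both. The average of the terms in $\varepsilon_A$ has second moment at most $J^{-1}\sum\sigma_j^2$. The average of the other terms is independent of it and has second moment $J^{-2}\sum\sigma_j^2$. Finally, $\mathbb E\sigma_j^2\le\|K(u_j;\varepsilon_A-z_j)-c_j\|^2$. □

Suppose that $\mathbb P\{|\varepsilon_1|>y\}=O(y^{-\lambda})$ for some $\lambda>0$. Among $m$ iid variables $Z_i$, the probability that at least $pm$ exceed $y$ in absolute value is at most

$$2^m\,\mathbb P\{|Z_1|>y\}^{pm}.\tag{9}$$

As pilot slope $\tilde a$ we use the median of the slopes of $l$ disjoint pairs of points, where $l$ is odd and the pairs do not depend on $n$. Applying (9) to the differences of the errors shows that $\|\tilde a\|<\infty$ for large $l$.

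### 5.3. The Poisson Point Process Model

Call a function $K$ of the first $k$ responses a *ray estimator* if $K(y+tx)=K(y)+t$. Such an estimator may use the knowledge that $b=0$. Let $\rho_k$ be the infimum of the loss over these estimators. It is non-increasing in $k$, and $\rho_n\le R_n\le U_n$. Put $\rho=\lim\rho_k$.

**Theorem 4.** *Let $x_1>x_2>\cdots$ tend to zero. Let $F$ be any df with $\mathbb P\{|\varepsilon_1|>y\}=O(y^{-\lambda})$ for some $\lambda>0$. Then $\rho<\infty$, and both $R_n$ and $U_n$ converge to $\rho$.*

**Proof.** Take $k$ odd and so large that $\mathrm{med}(|\varepsilon_1|,\dots,|\varepsilon_k|)$ is in $L^2$, see (9). Let $A=\{1,\dots,k\}$ and $M(u;y)=\mathrm{med}_i(y_i/u_i)$. This is the ray version of the Right Median of Balkema and Embrechts. Since $|M(u;y)|\le\mathrm{med}|y_i|/\min u_i$, we have $\rho_k<\infty$.

Every ray estimator with finite loss equals $M(x_A;y)$ plus a square integrable function of $y-M(x_A;y)x_A$. Bounded Lipschitz functions are dense in $L^2$. So for $\delta>0$ there is a bounded Lipschitz function $g$ such that

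$$K(u;y)=M(u;y)+g\big(y-M(u;y)u\big)$$

satisfies $\|K(x_A;\varepsilon_A)\|^2\le\rho_k+\delta$.

Form the Swap estimator with this $K$, using the last $Jk$ indices for $B_1,\dots,B_J$. Compute $\tilde a$ from the $2l$ points following $A$. Choose $p\in(0,1)$ for which $F$ has a unique $p$-quantile $q$. Let $\tilde b+q$ be the sample $p$-quantile of $y_i-\tilde ax_i$ over $n/3<i\le2n/3$.

The sample $p$-quantile of the errors tends to $q$ in probability. By (9) its fourth moments are eventually bounded, so it converges in $L^2$. Since $x_i\to0$, it follows that $\tilde b\to0$ and $z_j\to0$ in $L^2$. Also $u_j\to x_A$.

For $u$ near $x_A$, the function $K(u;y)$ is uniformly Lipschitz in $y$, continuous in $u$, and bounded by a multiple of $1+\mathrm{med}|y_i|$. Hence $K(u_j;\varepsilon_A-z_j)\to K(x_A;\varepsilon_A)$ in $L^2$. Lemma 3 gives

$$\limsup U_n\le(1+1/J)(\rho_k+\delta).$$

Let $J,k\to\infty$ and $\delta\to0$. □

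### 5.4. The Critical Value $\xi=1$

For edge errors and $\xi=1$, the limit $\rho$ turns out to be zero, and a finer comparison is needed. The next lemma is proved in Appendix A.

**Lemma 4.** *Assume edge errors. Let positive weights $p_i$, depending on $n$, satisfy $\sum p_i=1$ and $\max p_i\to0$. Then $\min_i\varepsilon_i/p_i$ converges to a standard exponential variable, in distribution and with its first two moments. Ray estimators for the design $(p_i)$ have loss at least $1-o(1)$.*

**Proposition 3.** *For edge errors and strictly decreasing $x_i\sim1/i$, both $R_n$ and $U_n$ are asymptotic to $1/\log^2n$.*

**Proof.** Since $\sum_{i\le n}x_i\sim\log n$, Lemma 4 gives $R_n\ge\rho_n\ge(1-o(1))/\log^2n$.

For the upper bound, compute $\tilde a$ from the first $2l$ points. Let $\tilde b$ be the minimum of $y_i-\tilde ax_i$ over $n/3<i\le2n/3$. Put $k=\lfloor n/\log^2n\rfloor$ and $A=\{2l+1,\dots,2l+k\}$. Use the last $Jk$ indices for $B_1,\dots,B_J$, and take $K(u;y)=\min_iy_i/u_i$.

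By (2), the largest absolute entry of $z_j$ is $O(1/n)$ in $L^2$. The entries of $u_j$ are bounded and at least $(1-o(1))(\log^2n)/n$. Their sum $s_j$ is asymptotic to $\log n$. Hence

$$\|K(u_j;\varepsilon_A-z_j)-K(u_j;\varepsilon_A)\|=O(1/\log^2n).$$

By Lemma 4, $\|K(u_j;\varepsilon_A)-1/s_j\|\sim1/\log n$. Lemma 3 now gives $\limsup U_n\log^2n\le1+1/J$ for every $J$. □

**Proof of Theorem 2.** Let $\xi<1$. For $u\in(0,1)$ we have $n^\xi x_{\lceil nu\rceil}\to u^{-\xi}$, with the integrable bound $Cu^{-\xi}$. So the designs $(n^\xi x_i)_{i\le n}$ have a Pareto limit, which is not symmetric. The first row follows from Theorem 1 and Proposition 1. The second row is Proposition 3.

For the third row it suffices, by Theorem 4, to show that $\rho>0$. For edge errors and $\xi>1$,

$$\prod_{i\le k}f(y_i-x_i)\le C\prod_{i\le k}f(y_i),\qquad C=\exp\Big(\sup|\varphi'|\sum_{i\ge1}x_i\Big)<\infty.$$

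So a ray estimator satisfies $\|K(\varepsilon)+1\|=\|K(\varepsilon+x)\|\le\sqrt C\,\|K(\varepsilon)\|$. This gives $\rho\ge(1+\sqrt C)^{-2}$.

Student and normal errors have finite Fisher information $I$ for location. For $\xi>1/2$, the Cramér–Rao inequality gives $\rho\ge1/(I\sum_{i\ge1}x_i^2)>0$. □

## 6. Conclusions

For Pareto errors, the possibility of removing bias at no asymptotic cost is decided by the tail of the explanatory variable. The tail index of the error plays no part. For $\xi\ge1$, bias-free estimators asymptotically match or beat every equivariant estimator, including those tabulated by Balkema and Embrechts with any choice of parameters. For $\xi<1$ they attain the optimal rate but cannot attain the optimal constant.

The results have three limitations. They are asymptotic and give no figures for $n=100$. The estimators of Section 5 are bias-free whatever the error distribution, but their optimality may require tuning to $F$, and scale equivariance is not imposed. Finally, $\kappa(\mu)$ is only a lower bound, and the exact price for skew designs with a finite mean remains open.

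## Appendix A. Limits

### Appendix A.1. Proof of Lemma 2

(a) Replacing $z_i$ by $z_i-z_0$ adds a constant to $h_n$ and leaves $\langle h_n\rangle$ unchanged. Apply Lemma 1(a) with $s=|\tau_n|$. For $M$ take the larger of the minima of $n\varepsilon_i$ over $\{v_i\ge c\}$ and over $\{v_i\le-c\}$. Its fourth moment is bounded by (2).

(b) The indices of the $k$ smallest errors are a sample without replacement, independent of the order statistics. Since $f(0)=1$, the corresponding triples $(n\varepsilon_i,v_i,\tau_nz_i)$ converge jointly in distribution to $(\Gamma_j,X_j,0)$, $j\le k$. Let $h_n^k$ and $h_\infty^k$ be the minima over these first $k$ points. Then $h_n^k\Rightarrow h_\infty^k$, jointly with the order statistics. On a fixed interval $[-D,D]$, almost surely $h_\infty^k=h_\infty$ for large $k$. It remains to show that

$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb P\{h_n\ne h_n^k\text{ somewhere on }[-D,D]\}=0.$$

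Choose $C'\ge D$ such that, with probability close to one, $|\tau_n|\le C'$ and $h_n^1\le C'$ on $[-D,D]$. An index can then attain the minimum on this interval only if $n\varepsilon_i\le w_i:=C'(1+|v_i|+|z_i|)$. The expected number of indices with $L<n\varepsilon_i\le w_i$ is at most

$$\sup f\cdot\frac1n\sum_iw_i1\{w_i>L\}.$$

By uniform integrability this is small for large $L$. For fixed $L$ and large $k$, we have $n\varepsilon_{(k+1)}>L$ with probability close to one. This proves the convergence of $h_n$. The remaining claims follow from Lemma 1(b) and part (a). □

### Appendix A.2. Proof of Proposition 1

We use the following observation. Let $P_n$ and $P_n'$ be random probability measures on a Euclidean space, both tight in probability. Suppose that their densities are proportional to $\Lambda_n$ and $\Lambda_n'$, where $\Lambda_n=e^{o_P(1)}\Lambda_n'$ uniformly on compact sets. Then their total variation distance tends to zero in probability. To see this, condition both measures on a large compact set.

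Write $E_n=\mathrm{ED}(x;\cdot)$ and $h_n(\alpha)=\min_i(n\varepsilon_i-\alpha x_i)$. Let $\mathcal I$ be the $\sigma$-field generated by the projection of $\varepsilon$ on the orthogonal complement of $\mathbf 1$ and $x$. Differences of equivariant estimators are $\mathcal I$-measurable. Hence $T_n^*=E_n-\mathbb E(E_n\mid\mathcal I)$ is equivariant and satisfies (5).

Draw $\varepsilon'$ from the conditional distribution of $\varepsilon$ given $\mathcal I$, conditionally independently of $\varepsilon$. It has the same distribution as $\varepsilon$, and $\varepsilon'=\varepsilon-(\beta\mathbf 1+\alpha x)/n$. Given $\varepsilon$, the pair $(\alpha,\beta)$ has a distribution $P_n$ with density proportional to

$$\Lambda_n(\alpha,\beta)=\prod_i\frac{f(\varepsilon_i-d_i)}{f(\varepsilon_i)},\qquad d_i=\frac{\beta+\alpha x_i}n.$$

We have

$$\alpha=nE_n(\varepsilon)-nE_n(\varepsilon'),\qquad\beta=h_n(\alpha)-n\min_i\varepsilon_i'.\tag{A1}$$

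By Lemma 2, $\alpha$ has bounded fourth moments and $\beta$ is tight. So $P_n$ is tight in probability.

The function $\Lambda_n$ vanishes for $\beta>h_n(\alpha)$. Elsewhere Taylor's formula gives, uniformly on compact sets,

$$\log\Lambda_n=\sum\varphi'(\varepsilon_i)d_i+O\Big(\sum d_i^2\Big)=\beta+o_P(1).$$

Here we used $\mathbb E\varphi'(\varepsilon_1)=1$, $\sum x_i=o(n)$, $\sum x_i^2=o(n^2)$ and Chebyshev's inequality.

Let $P_n'$ have density proportional to $e^\beta1\{\beta\le h_n(\alpha)\}$. Under $P_n'$, the variable $\alpha$ has density proportional to $e^{h_n}$, and $h_n(\alpha)-\beta$ is standard exponential. By Lemmas 1(b) and 2(b), $P_n'$ is tight in probability and its second moment of $\alpha$ is bounded in probability.

By the observation, $P_n$ and $P_n'$ merge in total variation. In view of the moment bounds, their means of $\alpha$ differ by $o_P(1)$. Under $P_n'$ this mean is $nE_n(\varepsilon)$. Under $P_n$ it is $nT_n^*(\varepsilon)$, by (A1). Thus $n\mathbb E(E_n\mid\mathcal I)\to0$ in probability. Its fourth moments are bounded, so it tends to zero in $L^2$. Lemma 2(b) now gives $n^2R_n\to\mathbb EW^2<\infty$.

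If $W$ were zero almost surely, (A1) would give $\alpha\to0$ in probability. But

$$\mathbb P\{|\alpha|>1\}\to\mathbb E\Big(\int_{|\alpha|>1}e^{h_\infty}\Big/\int e^{h_\infty}\Big)>0.$$

So $\mathbb EW^2>0$. □

### Appendix A.3. Proof of Lemma 4

Put $Z(\varepsilon)=\min\varepsilon_i/p_i$. Then $\mathbb P\{Z>t\}=\prod(1-F(tp_i))\to e^{-t}$. If $\max p_i\le\delta$, then (2) and the concavity of the logarithm give

$$\mathbb P\{Z>t\}\le\prod(1+tp_i)^{-\gamma}\le(1+t\delta)^{-\gamma/\delta}.$$

With $\delta=\gamma/3$, dominated convergence yields convergence of the first two moments.

Resample as in Appendix A.2, now along the vector $p$ only, so that $\varepsilon'=\varepsilon-\alpha p$. The variable $\alpha=Z(\varepsilon)-Z(\varepsilon')$ is tight. Since $\sum p_i^2\to0$, its conditional density given $\varepsilon$ is proportional to $e^{\alpha+o_P(1)}1\{\alpha\le Z(\varepsilon)\}$, uniformly on compact sets.

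By the observation in Appendix A.2, the conditional distribution of $Z(\varepsilon)-\alpha$ tends to the standard exponential distribution in total variation, in probability. The variance is lower semicontinuous, so $\mathrm{var}(\alpha\mid\varepsilon)\ge1-o_P(1)$. Every ray estimator satisfies $K(\varepsilon')=K(\varepsilon)-\alpha$. Therefore

$$\|K\|^2=\mathbb EK(\varepsilon')^2\ge\mathbb E\,\mathrm{var}(\alpha\mid\varepsilon)\ge1-o(1).\qquad\square$$
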